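\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\profit}{\mathrm{profit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\one}{\mathbf{1}}

\title{Delineability One Buyer at a Time:\\ Sharper Generalization Guarantees for Profit Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
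We study how accurately $N$ samples of the buyers' values determine the expected profit of every mechanism in a class. Balcan, Sandholm and Vitercik proved an error bound with leading term $360U\sqrt{d\log(4dt)/N}$ when profit is at most $U$ and is piecewise linear in $d$ parameters, with pieces cut out by $t$ hyperplanes. We strengthen their theorem in two ways. Under the same hypothesis, we show that the worst-case leading term is $U\sqrt{d\ln t/(2N)}$, including the constant. We then prove a more general theorem, in which the values split into independent blocks and the piecewise linear structure is needed for only one block at a time. Truthfulness supplies such structure. As a result, for $n$ independent buyers with arbitrary valuations over $m$ items, $\widetilde\Theta(n2^m/\epsilon^2)$ samples are necessary and sufficient to estimate the profit of all deterministic, truthful, non-bossy mechanisms with consistent tie-breaking. This class has infinite pseudo-dimension. It contains the affine maximizer auctions, for which the previous bound grew at least as fast as $n^m$. This answers the question about independent buyers that Balcan, Sandholm and Vitercik left open.
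\end{abstract}

\section{Introduction}

A seller who tunes a mechanism on past data needs to know that its profit on the data predicts its profit in the market. Balcan, Sandholm and Vitercik~\cite{BSV}, henceforth BSV, gave a widely applicable criterion. They call a class $(d,t)$-\emph{delineable} if it has $d$ real parameters and, for each profile of values, $t$ hyperplanes divide the parameter space into regions on which profit is linear. Their main theorem states that if profit is bounded by $U$, then with probability $1-\delta$ the average profit over $N$ samples is within
\begin{equation}\label{eq:bsv}
360U\sqrt{\frac{d\log(4dt)}{N}}+4U\sqrt{\frac{2\ln(4/\delta)}{N}}
\end{equation}
of the expected profit, for all mechanisms in the class at once.

This bound charges for every parameter, and expressive auctions have a great many. An affine maximizer auction (AMA) for $n$ buyers and $m$ items has one for each of the $(n+1)^m$ allocations. BSV show that about $n^m$ samples can be necessary for AMAs, but the buyers in their example are strongly correlated. They close their paper by asking whether better bounds hold when the buyers are independent of one another, while each buyer's own values remain arbitrarily correlated.

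There is a reason to hope so. However complicated a deterministic truthful mechanism is, a single buyer sees only a menu of at most $2^m$ prices. This leads to the question we study.

\smallskip
\noindent\emph{Can a generalization guarantee depend on the complexity of a mechanism as seen by one buyer, in place of the complexity of the whole mechanism?}

\subsection{Our contributions}

Table~\ref{tab:results} summarizes our results, which fall into three groups.

\paragraph{The optimal guarantee for delineable classes.}
We replace the first term of~\eqref{eq:bsv} by $(1+o(1))U\sqrt{d\ln t/(2N)}$, where $o(1)$ vanishes as $t$ and $N/(d\ln t)$ grow (Theorem~\ref{thm:sharp}). The constant cannot be lowered for any $d$ (Theorem~\ref{thm:sharp-lower}). Further progress must therefore use more than the pair $(d,t)$.

\paragraph{A general theorem for independent blocks.}
Our main theorem (Theorem~\ref{thm:main}) lets the profile consist of $g$ independent blocks. It requires $(d,t)$-delineability only after all blocks but one are fixed. If at most $k$ blocks are pivotal at any profile, in a sense defined below, then averaging over all recombinations of the sampled blocks has error
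\[
O\left(U\sqrt{\frac{k\,\big(gd\ln(2gt/k)+\ln(1/\delta)\big)}{N}}\right).
\]
The case $g=k=1$ makes no assumption on the distribution and gives the theorem of BSV with $\log(dt)$ replaced by $\log t$. For $k=1$, no estimator does better by more than a constant factor (Theorem~\ref{thm:minimax}).

\paragraph{Guarantees without a parameterization.}
A mechanism is \emph{non-bossy} if no buyer can change the others' bundles without changing her own. We apply the main theorem to all deterministic, truthful, non-bossy mechanisms with consistent tie-breaking (Theorem~\ref{thm:nonbossy}). With independent buyers, $\widetilde O(n2^m/\epsilon^2)$ samples suffice, and this is tight up to logarithmic factors even for AMAs. For additive or unit-demand buyers with independent item values, $\widetilde O(nm^3/\epsilon^2)$ samples suffice. Recombination is essential: the ordinary sample average needs $\Omega((n/m)^m)$ samples even for i.i.d.\ buyers (Theorem~\ref{thm:average}).

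\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Class}&\textbf{Distribution}&\textbf{Our bounds}&\textbf{Prior bounds}\\\midrule
$(d,t)$-delineable&Arbitrary&$(\frac12+o(1))\,d\ln t$&$O(d\log(4dt))$ \cite{BSV}\\
Blockwise delineable, $k$-sensitive&$g$ independent blocks&$O(kgd\log(2gt/k))$&$O(g^2d\log(2t))$ \cite{CD,HMS}\\
AMAs&Independent buyers&$\widetilde\Theta(n2^m)$&$\widetilde O((n+1)^{m+1})$ \cite{BSV}\\
Non-bossy menu mechanisms&Independent buyers&$\widetilde\Theta(n2^m)$&N/A\\
Non-bossy menu mechanisms&Independent item values&$O(nm^3\log(2nm))$&N/A\\\bottomrule
\end{tabular}
\caption{Number of samples, times $\epsilon^2$, for estimating all expected profits to within an $\epsilon$ fraction of the range, with constant confidence. In the first row $t\to\infty$ and $\epsilon\to0$. The last row is for constrained additive buyers. A tilde hides factors polylogarithmic in its argument.}\label{tab:results}
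\end{table}

\subsection{Related research}

\subsubsection{Sample-based mechanism design}
Morgenstern and Roughgarden~\cite{MR} bounded the pseudo-dimension of simple multi-item mechanisms. Balcan et al.~\cite{BSV16} gave the first sample complexity bounds for AMAs, and Dughmi et al.~\cite{DHN} showed that correlation among one buyer's values can force exponentially many samples. The theorem of BSV has since been extended to nonlinear pieces and boundaries and to algorithm configuration~\cite{BDD,BIW,CB,NN}. These results are distribution-free and depend on the total number of parameters.

\subsubsection{Learning under product distributions}
The work closest to our main theorem is that of Cai and Daskalakis~\cite{CD}. They analyzed the product of the empirical marginals by replacing one marginal at a time, and bounded its error through the complexity of the one-coordinate projections of the class. Livni and Mansour~\cite{LM} and Holzman et al.~\cite{HMS} studied the finer notion in which the other coordinates are fixed first. The estimator we use, and the idea of examining one block at a time, come from this line of work. Its general bounds are quadratic in the number of blocks. Gonczarowski and Weinberg~\cite{GW} and Guo et al.~\cite{GHZ,GHTZ} exploit independence through discretization or monotonicity. Section~\ref{sec:compare} gives a detailed comparison.

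\section{Preliminaries and notation}

There are $n$ buyers and $m$ items. A profile $v=(v_1,\dots,v_n)$ of valuations lies in a set $\cX$ and is drawn from an unknown distribution $D$. The profit $\profit_M(v)$ of a mechanism $M$ is the sum of the payments minus the cost $c(Q)$ of the allocation $Q$. We identify a mechanism class with its class $\cF$ of profit functions. We state the general theorems for any class of functions $\cX\to[0,U]$; only the length of this interval matters.

For a measure $P$ we write $Pf=\int f\,dP$. The seller has $N$ independent samples from $D$, with empirical distribution $\hD$. A \emph{generalization guarantee} is a function $\epsilon(N,\delta)$ such that, for every $D$, we have $\sup_{f\in\cF}|(\hD-D)f|\le\epsilon(N,\delta)$ with probability at least $1-\delta$.

\begin{remark}\label{rem:learn}
If an estimate of expected profit is accurate to within $\epsilon$ throughout a class, then maximizing it over any subclass gives a mechanism within $2\epsilon$ of the best in that subclass.
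\end{remark}

The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences. As usual, all functions and suprema are assumed measurable.

\section{Generalization guarantees}\label{sec:worst}

We first determine what delineability yields for arbitrary distributions.

\subsection{Delineability}

\begin{definition}[\cite{BSV}]\label{def:delin}
Let $d,t\ge1$. A class $\cF=\{f_p:p\in\cP\}$ with $\cP\subseteq\R^d$ is \emph{$(d,t)$-delineable} if for every $v\in\cX$ there are at most $t$ affine functions on $\R^d$ with the following property. On each \emph{face}, meaning a set of all $p\in\cP$ at which these functions have given signs in $\{-,0,+\}$, the map $p\mapsto f_p(v)$ agrees with an affine function.
\end{definition}

BSV leave implicit what happens on the hyperplanes themselves. Some convention is needed, since otherwise an arbitrary class could be placed on one common hyperplane. Definition~\ref{def:delin} accommodates any fixed tie-breaking order.

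We work with covering numbers. An \emph{$\alpha$-cover} of $\cF$ is a subset that has a member within distance $\alpha$ of each $f\in\cF$. The next lemma combines the two-stage cell count of BSV with Dudley's random separation argument~\cite{Dudley}.

\begin{lemma}\label{lem:cover}
Let $\cF$ be $(d,t)$-delineable with values in $[0,1]$. For every probability measure $P$ and $\alpha\in(0,1]$, there is an $\alpha$-cover $\cF_0$ of $\cF$ in $L_1(P)$ with
\[
\ln|\cF_0|\le d\big(\ln t+2\ln\ln(16t)+C\ln(2/\alpha)\big).
\]
\end{lemma}

\begin{proof}
Any $h\ge d$ affine functions on $\R^d$ have at most $\sum_{i\le d}2^i\binom hi\le(2eh/d)^d$ sign vectors. This follows by induction, since a new hyperplane adds two faces for each face that it cuts. Fix $r\ge d$ pairs $(v^{(i)},z^{(i)})\in\cX\times\R$. The affine functions of the $r$ profiles together define at most $(2ert/d)^d$ faces, and on each of them all the maps $p\mapsto f_p(v^{(i)})-z^{(i)}$ are affine. Hence the vector $(\one[f(v^{(i)})>z^{(i)}])_{i\le r}$ takes at most $t^d(2er/d)^{2d}$ values as $f$ ranges over $\cF$.

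Suppose that $J=e^{dy}$ functions in $\cF$ are pairwise more than $\alpha$ apart, where we may assume $y\ge1$. Draw $r=\lceil2dy/\alpha\rceil\le3dy/\alpha$ independent pairs from $P\times\mathrm{Unif}[0,1]$. Two of the functions have the same vector with probability at most $(1-\alpha)^r\le J^{-2}$, so some draw gives $J$ distinct vectors. Therefore $y\le B+2\ln y$, where $B=\ln t+2\ln(6e/\alpha)$. Since $\ln y\le y/e$, we get $y\le4B$, and then $y\le B+2\ln(4B)$. As $B\le2\ln(16t)\ln(6e/\alpha)$, the stated bound holds for every separated set. A maximal separated set is a cover.
\end{proof}

\subsection{Tools from empirical process theory}

We use two published inequalities. In both, $Y=\sup_{h\in\cG}|(\hD-D)h|$ for a class $\cG$ with $Dh^2\le\sigma^2$ for all $h\in\cG$.

\begin{fact}[{\cite[Corollary 5.1]{CCK}}]\label{fact:max}
Suppose $|h|\le1$ for all $h\in\cG$, and $0<\sigma\le1$. Suppose that for some $A\ge e$ and $w\ge1$, the class $\cG$ has an $\alpha$-cover in $L_2(P)$ of size at most $(A/\alpha)^w$ for every $P$ and $\alpha\in(0,1]$. Then $\E Y\le C\big(\sigma\sqrt{w\ln(A/\sigma)/N}+w\ln(A/\sigma)/N\big)$.
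\end{fact}

\begin{fact}[Talagrand's inequality; see~\cite{Bousquet}]\label{fact:tal}
If $|h|\le B$ for all $h\in\cG$, then for each $u\ge0$, with probability at least $1-e^{-u}$, we have $Y\le2\E Y+C\big(\sigma\sqrt{u/N}+Bu/N\big)$.
\end{fact}

Let $\cF$ be $(d,t)$-delineable with values in $[0,1]$. Its \emph{truncations} are the functions $(f-b)_+$ and $(b-f)_+$ with $f\in\cF$ and $b\in[0,1]$. Since $P(f-f')^2\le P|f-f'|$, Lemma~\ref{lem:cover} shows that $\cF$ meets the covering hypothesis of Fact~\ref{fact:max} with $A=3t$ and $w=Cd$. So does any class of differences $f-f'$ (cover each term), and any class of truncations (also place $b$ on a grid). For such classes,
\begin{equation}\label{eq:local}
\E Y\le C\left(\sigma\sqrt{\frac{d\ln(2t/\sigma)}{N}}+\frac{d\ln(2t/\sigma)}{N}\right).
\end{equation}

\subsection{The optimal guarantee for delineable classes}

\begin{theorem}\label{thm:sharp}
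Every $(d,t)$-delineable class with values in $[0,U]$ has the generalization guarantee
\[
\epsilon(N,\delta)=U\sqrt{\frac{d\,(\ln t+C\ln\ln(16t))}{2N}}+CU\,\frac{d\ln(2t)}{N}+U\sqrt{\frac{\ln(1/\delta)}{2N}}.
\]
\end{theorem}

\begin{proof}
Scale so that $U=1$. Put $\sigma=1/\ln(16t)$, and let $\cF_0$ be the $\sigma^2$-cover in $L_1(D)$ from Lemma~\ref{lem:cover}. Then $\ln(2|\cF_0|)\le dx$, where $x=\ln t+C\ln\ln(16t)$. Hoeffding's maximal inequality gives
\[
\E\max_{f_0\in\cF_0}|(\hD-D)f_0|\le\sqrt{dx/(2N)}.
\]
Each $f\in\cF$ has an $f_0\in\cF_0$ with $D(f-f_0)^2\le\sigma^2$. By~\eqref{eq:local}, these differences add at most $C\sqrt{d/(N\ln(16t))}+Cd\ln(2t)/N$ to the expected supremum. Since $x\le C\ln(16t)$, we have $(\sqrt x+C/\sqrt{\ln(16t)})^2=x+O(1)$, so the first of these terms is absorbed by enlarging the constant in $x$. Changing one sample changes the supremum by at most $1/N$, and McDiarmid's inequality supplies the last term.
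\end{proof}

The leading constant is optimal for every $d$. The proof is in Appendix~\ref{app:worst}.

\begin{theorem}\label{thm:sharp-lower}
For all $\gamma,\delta\in(0,1)$ there is a $t_0$ such that the following holds for all $t\ge t_0$ and $d\ge1$. There is a $(d,t)$-delineable class of item-pricing mechanisms for which every generalization guarantee satisfies
$\liminf_{N\to\infty}\sqrt N\,\epsilon(N,\delta)\ge(1-\gamma)U\sqrt{(d\ln t)/2}$.
\end{theorem}

\section{Distribution-dependent generalization guarantees}\label{sec:blocks}

We now suppose that $\cX=\cX_1\times\dots\times\cX_g$ and $D=D_1\times\dots\times D_g$. We call the coordinates \emph{blocks}. A block may be the whole profile, one buyer's valuation, or one buyer's value for one item. Let $\hD_j$ be the empirical distribution of block $j$, and let
\[
\tD=\hD_1\times\dots\times\hD_g.
\]
Thus $\tD f$ is the average of $f$ over the $N^g$ profiles obtained by recombining the sampled blocks. When $g=1$ it is the ordinary sample average.

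\subsection{General structure}

\begin{example}\label{ex:score}
Consider one item and two buyers. Given a continuous increasing bijection $\phi$ of $[0,\infty)$, sell to buyer 2 at price $\phi(v_1)$ if $v_2>\phi(v_1)$, and otherwise sell to buyer 1 at price $\phi^{-1}(v_2)$. Take finitely many profiles $(x,2x)$ with $x\in[\frac14,\frac12]$. A small perturbation of $\phi(x)=2x$ can choose the winner at each of them separately, making the revenue close to $x$ or to $2x$ at will. This class therefore has infinite pseudo-dimension and is not delineable. Yet once one buyer's value is fixed, a single threshold describes the allocation.
\end{example}

\begin{definition}
A class $\cF$ is \emph{blockwise $(d,t)$-delineable} if for each $j\in[g]$ and each $v_{-j}$, the class of \emph{sections} $\{f(\cdot,v_{-j}):f\in\cF\}$ is $(d,t)$-delineable on $\cX_j$. The parameterization may depend on $j$ and $v_{-j}$.
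\end{definition}

Every $(d,t)$-delineable class is blockwise $(d,t)$-delineable. Our second definition reflects limited supply: when few items are for sale, few buyers affect the outcome. It resembles the self-bounding conditions used in concentration of measure~\cite{BLM}.

\begin{definition}
A class $\cF$ with values in $[0,U]$ is \emph{$k$-sensitive} if for each $f\in\cF$ there are functions $b_j:\cX_{-j}\to[0,U]$ such that $\sum_{j=1}^g|f(v)-b_j(v_{-j})|\le kU$ for all $v\in\cX$.
\end{definition}

One should think of $b_j$ as the value of $f$ when block $j$ is absent. Every class is $g$-sensitive.

\subsection{General theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cF$ take values in $[0,U]$ and be blockwise $(d,t)$-delineable and $k$-sensitive, where $1\le k\le g$. For every product distribution $D$, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}|\tD f-Df|\le CU\sqrt{\frac{k\,\big(gd\ln(2gt/k)+\ln(1/\delta)\big)}{N}}.
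\]
\end{theorem}

We move all marginals from $D_j$ to $\hD_j$ simultaneously, and charge each block in proportion to how much it matters. This needs a relative deviation bound in the style of Li et al.~\cite{LLS}, which we derive in the required form.

\begin{lemma}\label{lem:relative}
There is an absolute constant $C_1$ with the following property. Let $\cG$ be the set of truncations of a $(d,t)$-delineable class with values in $[0,1]$, and let $D$ be any distribution. For $\eta,\rho\in(0,1]$, put $\Lambda=d\ln(2t/\rho)$, $\zeta=\eta N/(2C_1)$ and
\[
R=\sup_{h\in\cG}\big(|(\hD-D)h|-\eta Dh\big).
\]
Then $\E e^{\zeta R}\le2\exp(\zeta\eta\rho+\Lambda/2)$.
\end{lemma}

\begin{proof}
Fix $u\ge0$. Let $\nu=\rho+C_1(\Lambda+u)/(\eta^2N)$ and $Y=\sup_{h\in\cG}|(\hD-D)h|/(Dh+\nu)$. For $i\ge0$ let $\cG_i=\{h\in\cG:Dh\le2^i\nu\}$. Inequality~\eqref{eq:local} applies to $\cG_i$ with $\sigma^2=\min\{1,2^i\nu\}\ge\rho$. If $i$ is the least index with $h\in\cG_i$, then $Dh+\nu\ge2^{i-1}\nu$. Hence
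\[
\E Y\le C\sum_{i\ge0}\frac{\sqrt{2^i\nu\Lambda/N}+\Lambda/N}{2^{i-1}\nu}\le C\left(\sqrt{\frac{\Lambda}{\nu N}}+\frac{\Lambda}{\nu N}\right).
\]
The functions $h/(Dh+\nu)$ are bounded by $1/\nu$ and have second moment at most $1/\nu$. By Fact~\ref{fact:tal}, with probability at least $1-e^{-u}$ we have $Y\le C(\sqrt x+x)$, where $x=(\Lambda+u)/(\nu N)\le\eta^2/C_1$. For large enough $C_1$ this gives $Y\le\eta$, and so $R\le\eta\nu$. In other words,
\[
\Pr\big[\zeta R>\zeta\eta\rho+(\Lambda+u)/2\big]\le e^{-u}\qquad\text{for all }u\ge0.
\]
The lemma follows because $\E e^{X/2}=2$ for a standard exponential variable $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale so that $U=1$, and set
\[
\rho=k/g,\qquad\Lambda=d\ln(2t/\rho),\qquad\Gamma=g\Lambda+\ln(1/\delta),\qquad\eta=\sqrt{\Gamma/(kN)}.
\]
The claimed bound is $C\eta k$. It is trivial if $\eta>1/2$, so assume $\eta\le1/2$. Let $S_j$ be the list of the $N$ sampled values of block $j$. Let $R_j(v_{-j};S_j)$ be the quantity $R$ of Lemma~\ref{lem:relative} for the sections at $v_{-j}$, the distribution $D_j$ and the sample $S_j$.

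\emph{Step 1: interpolation.} For $\theta\in[0,1]$ let $\mu_{\theta,j}=(1-\theta)D_j+\theta\hD_j$, and let $\mu_\theta$ be the product of these measures. The function $\theta\mapsto\mu_\theta f$ is a polynomial. The product rule, as in the Margulis--Russo formula, gives
\begin{equation}\label{eq:interp}
\tD f-Df=\int_0^1\sum_{j=1}^g\E_{v\sim\mu_\theta}\big[(\hD_j-D_j)f(\cdot,v_{-j})\big]\,d\theta.
\end{equation}

\emph{Step 2: charging the blocks.} Let $h$ be a truncation of a section at $v_{-j}$, and put $x=|(\hD_j-D_j)h|$. Then $x\le\eta D_jh+R_j$ and $D_jh\le\mu_{\theta,j}h+x$. As $\eta\le1/2$, it follows that $x\le2\eta\,\mu_{\theta,j}h+2R_j$. Apply this to the positive and negative parts of $f(\cdot,v_{-j})-b_j(v_{-j})$. Since $\hD_j-D_j$ vanishes on constants,
\[
|(\hD_j-D_j)f(\cdot,v_{-j})|\le2\eta\,\mu_{\theta,j}\big|f(\cdot,v_{-j})-b_j(v_{-j})\big|+4R_j(v_{-j};S_j).
\]
When we insert this in~\eqref{eq:interp}, the first terms for all $g$ blocks become expectations under the same measure $\mu_\theta$. By sensitivity they sum to at most $2\eta k$. Thus, for every sample,
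\begin{equation}\label{eq:det}
\sup_{f\in\cF}|\tD f-Df|\le2\eta k+4\Phi,\qquad\text{where }\ \Phi=\int_0^1\E_{v\sim\mu_\theta}\sum_{j=1}^gR_j(v_{-j};S_j)\,d\theta.
\end{equation}

\emph{Step 3: decoupling.} Let $\zeta=\eta N/(2C_1)$. By Jensen's inequality,
\[
\E e^{\zeta\Phi}\le\int_0^1\E_S\,\E_{v\sim\mu_\theta}\exp\Big(\zeta\sum_jR_j(v_{-j};S_j)\Big)\,d\theta.
\]
For fixed $\theta$, the pair $(S,v)$ can be generated as follows. Draw $v\sim D$ and an independent sample $S'\sim D^N$. For each $j$ independently, with probability $\theta$ obtain $S_j$ by overwriting a uniformly random entry of $S'_j$ with $v_j$, and otherwise let $S_j=S'_j$. Truncations take values in $[0,1]$, so $R_j(v_{-j};S_j)\le R_j(v_{-j};S'_j)+1/N$. Given $v$, the variables $R_j(v_{-j};S'_j)$ are independent, and Lemma~\ref{lem:relative} applies to each. Therefore
\[
\E e^{\zeta\Phi}\le2^g\exp\big(g(\zeta/N+\zeta\eta\rho+\Lambda/2)\big).
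\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\Phi\le\frac gN+\eta k+\frac{g\ln2+g\Lambda/2+\ln(1/\delta)}{\zeta}\le\eta k+\frac{C\Gamma}{\eta N}=(1+C)\eta k,
\]
where we used $\Lambda\ge\ln2$. Together with~\eqref{eq:det}, this proves the theorem.
\end{proof}

\subsection{Non-bossy mechanisms}

Suppose there is one unit of each item. An allocation $Q=(q_1,\dots,q_n)$ consists of disjoint bundles. Buyer $j$'s valuation is a function $v_j:2^{[m]}\to\R_{\ge0}$ with $v_j(\emptyset)=0$. Mechanisms are defined on a product of sets of valuations, each closed under scaling by factors in $[0,1]$. We write $Q(v)$ and $q_j(v)$ for a mechanism's allocation and bundles. Let $H$ bound the cost $c(Q)\ge0$ and the welfare $\sum_jv_j(q_j)$, for all allocations $Q$ and all $v\in\cX$.

A buyer is \emph{constrained additive} if $v_j(q)=\max\{\sum_{i\in q'}v_{ji}:q'\subseteq q,\ q'\in\mathcal I_j\}$ for a fixed family $\mathcal I_j\ni\emptyset$, where she may report any item values $v_{ji}\ge0$. Additive and unit-demand buyers are examples.

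\begin{definition}
A \emph{menu mechanism} specifies, for each $j$ and $v_{-j}$, a nonempty set of bundles, nonnegative prices for them with minimum zero, and a strict ranking of them. Buyer $j$ receives the highest ranked bundle among those that maximize her value minus the price, and she pays that price. The resulting bundles must be disjoint. The mechanism is \emph{non-bossy}~\cite{SS} if $q_j(v_j,v_{-j})=q_j(v'_j,v_{-j})$ implies $Q(v_j,v_{-j})=Q(v'_j,v_{-j})$. Let $\cN$ be the class of all non-bossy menu mechanisms.
\end{definition}

By the taxation principle, menu mechanisms are the deterministic, dominant-strategy truthful, individually rational mechanisms with nonnegative payments, subject only to consistent tie-breaking. Non-bossiness restricts allocations only. A losing buyer may still affect what the winners pay.

\begin{lemma}\label{lem:examples}
With ties broken by a fixed order, $\cN$ contains all AMAs, all sequential item-pricing and bundle-pricing mechanisms, and all single-item auctions that maximize nondecreasing virtual values and charge threshold prices.
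\end{lemma}

In particular, $\cN$ contains the virtual valuation, mixed-bundling and $\lambda$-auctions studied by BSV, which are AMAs. It also contains Myerson's auctions~\cite{Myerson} and the class in Example~\ref{ex:score}.

\begin{theorem}\label{thm:nonbossy}
Let $\Delta=\sup_{M\in\cN}|(\tD-D)\profit_M|$.
\begin{enumerate}
\item[(a)] If the buyers are independent and each buyer is a block, then with probability at least $1-\delta$,
\[
\Delta\le CH\sqrt{\frac{n2^mm^4\ln^2(2n)+m\ln(1/\delta)}{N}}.
\]
\item[(b)] If the buyers are constrained additive, the $nm$ item values are independent and each is a block, then with probability at least $1-\delta$,
\[
\Delta\le CH\sqrt{\frac{nm^3\ln(2nm)+m\ln(1/\delta)}{N}}.
\]
\end{enumerate}
\end{theorem}

Profit itself need not be blockwise delineable. In Example~\ref{ex:score}, the price is an arbitrary increasing function of the loser's value. We therefore express profit through allocations alone. For $M\in\cN$ and $s\in(0,1]$, define
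\[
a_\ell^s(v)=v_\ell\big(q_\ell(sv_\ell,v_{-\ell})\big),\qquad F_s(v)=\sum_{\ell=1}^na^s_\ell(v).
\]
Here $a_\ell^s$ is buyer $\ell$'s true value for what she would receive if she alone scaled her bid by $s$. Let $\cF_{\rm val}$ be the class of all the functions $F_s$, over all $M$ and $s$. Let $\cF_{\rm cost}$ be the class of all the functions $v\mapsto c(Q(v))$.

\begin{lemma}\label{lem:envelope}
We have $0\le a^s_\ell\le a^1_\ell$ and $\profit_M(v)=F_1(v)-\int_0^1F_s(v)\,ds-c(Q(v))$.
\end{lemma}

\begin{lemma}\label{lem:sensitive}
In both settings, $\cF_{\rm val}$ and $\cF_{\rm cost}$ take values in $[0,H]$ and are $2m$-sensitive.
\end{lemma}

\begin{lemma}\label{lem:buyers}
In setting (a), both classes are blockwise $(d,t)$-delineable with $d\le C2^mm^2\ln(2n)$ and $\ln t\le Cm\ln(2n)$.
\end{lemma}

\begin{lemma}\label{lem:items}
In setting (b), both classes are blockwise $(15m+2,3m)$-delineable.
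\end{lemma}

The proofs are in Appendix~\ref{app:blocks}. The delicate one is Lemma~\ref{lem:buyers}. The function $F_s$ involves $n$ runs of the mechanism, in which a given buyer faces $n$ different menus. Listing them all would cost an extra factor of $n$. We instead recover the $n$ outcomes by majority vote from $O(m^2\log(2n))$ runs in which groups of buyers scale their bids together.

\begin{proof}[Proof of Theorem~\ref{thm:nonbossy}]
By Lemma~\ref{lem:envelope} and Fubini's theorem, $\Delta$ is at most twice the uniform error of $\tD$ on $\cF_{\rm val}$ plus its uniform error on $\cF_{\rm cost}$. Apply Theorem~\ref{thm:main} to each class with $U=H$, $k=\min\{2m,g\}$ and failure probability $\delta/2$. For (a) use $g=n$ and Lemma~\ref{lem:buyers}. For (b) use $g=nm$ and Lemma~\ref{lem:items}.
\end{proof}

\begin{remark}
Non-bossiness cannot be dropped. For any set $A\subseteq[0,1]$, consider offering one item to buyer 2 at price $1/2$ exactly when $v_1\in A$. This is a menu mechanism, and if $v_2=1$ its expected revenue is $D_1(A)/2$. Estimating all these revenues amounts to learning an arbitrary $D_1$ in total variation, which no fixed number of samples can do.
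\end{remark}

\section{Lower bounds}\label{sec:lower}

An \emph{$\epsilon$-estimator} for a class is any procedure that, under every product distribution and with probability at least $2/3$, estimates all expectations in the class to within $\epsilon$. A \emph{$\lambda$-auction} is an AMA in which all buyers have weight one. Costs are zero in this section, and the proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:minimax}
Let $\epsilon\le1/200$.
\begin{enumerate}
\item[(a)] For all $g,d\ge1$ and $t\ge2$ there is a blockwise $(d,t)$-delineable, $1$-sensitive class with $U=1$ for which every $\epsilon$-estimator needs $N\ge c_0\,gd\ln(2gt)/\epsilon^2$.
\item[(b)] For $n$ independent buyers, $m\ge3$ items and $H=1$, every $\epsilon$-estimator for the $\lambda$-auctions needs $N\ge c_0\,n2^m/(\sqrt m\,\epsilon^2)$.
\end{enumerate}
\end{theorem}

So at constant confidence, Theorem~\ref{thm:main} is tight for $k=1$, including its logarithm, and Theorem~\ref{thm:nonbossy}(a) is tight up to a factor polylogarithmic in $n2^m$. Next we show that independence does not rescue the ordinary sample average.

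\begin{theorem}\label{thm:average}
For all $n\ge m$ there is a distribution with i.i.d.\ unit-demand buyers and $H=1$ such that, whenever $N\le(n/m)^m/20$, we have $\E\sup_M(\hD-D)\profit_M\ge1/6$. The supremum is over $\lambda$-auctions.
\end{theorem}

For fixed $m$ and small constant error, the sample average thus needs $\Omega(n^m)$ samples, while the recombined average needs $O(n\log^2n)$.

\section{Comparison of our results to prior research}\label{sec:compare}

For arbitrary distributions, BSV obtain pseudo-dimension $O(d\log(dt))$, and the general theorem of Balcan et al.~\cite{BDD} gives the same order for this structure. Replacing $\log(dt)$ by $\log t$ takes only the standard sharp count of sign patterns, as in Goldberg and Jerrum~\cite{GJ}, and we do not claim that order as new. The contribution of Theorems~\ref{thm:sharp} and~\ref{thm:sharp-lower} is the exact leading term.

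For families of events on a product of $g$ spaces whose sections have VC dimension $V$, Holzman et al.~\cite{HMS} give the bound $O(g^2(V+\log(1/\delta))/\epsilon^2)$. They note that it also follows from the arguments of~\cite{CD,LM}, and they ask what further structure controls the dependence on $g$. For delineable sections, Theorem~\ref{thm:main} matches the resulting order $g^2d\log(2t)/\epsilon^2$ when $k=g$. For smaller $k$ it replaces $g^2$ by $kg$ at a logarithmic cost.

For AMAs, the bound of BSV is $\widetilde O((n+1)^{m+1}U^2/\epsilon^2)$ samples. With independent buyers, ours is $\widetilde O(n2^mH^2/\epsilon^2)$. When costs are zero the two normalizations agree, because an AMA that suitably boosts the empty allocation and the efficient one extracts nearly all the welfare of a given profile.

Cai and Daskalakis~\cite{CD} proved uniform convergence for sequential posted prices with entry fees in the setting of Theorem~\ref{thm:nonbossy}(b). Our theorem covers all of $\cN$. For independent item values, Gonczarowski and Weinberg~\cite{GW} compete with the optimal mechanism, but with several buyers their output is only approximately truthful. Remark~\ref{rem:learn} gives an exactly truthful mechanism that competes with the best one in $\cN$, so the results are incomparable. The finite-support bound of Guo et al.~\cite{GHTZ} is linear in the number of types per block. For a discretized general valuation, that number is doubly exponential in $m$.

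For a single item, Guo et al.~\cite{GHZ,GHTZ} learn a nearly optimal auction from $\widetilde O(n/\epsilon^2)$ samples. BSV note that their theorem does not reach this result. Ours does: Theorem~\ref{thm:nonbossy}(b) with $m=H=1$ gives $O((n\log(2n)+\log(1/\delta))/\epsilon^2)$ samples, uniformly over all of Myerson's auctions.

\section{Conclusion}

We found the optimal leading term in the generalization guarantee for delineable classes, and we extended the guarantee to classes that are delineable only one block at a time. For independent buyers, this gives nearly tight bounds for all non-bossy menu mechanisms, with no parameterization.

Our guarantees are statistical, and we give no efficient algorithm for maximizing the recombined profit over $\cN$. A factor of order $m^{4.5}\log^2(2n)$ separates the bounds for independent buyers. We have also not determined the optimal dependence on $k$ in Theorem~\ref{thm:main}, or on $m$ in Theorem~\ref{thm:nonbossy}(b).

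\appendix

\section{Proofs from Section~\ref{sec:worst}}\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{thm:sharp-lower}]
The items are the pairs $(i,a)\in[d]\times[t]$, and costs are zero. The mechanism with parameter $p\in[t]^d$ prices the items $(i,p_i)$ at $U$ and all other items at $3U$. There is one unit-demand buyer, whose type $(I,A)$ is uniform on $[d]\times2^{[t]}$. She values the items $(I,a)$ with $a\in A$ at $2U$, and all others at zero. The profit is $U\one[p_I\in A]$. It is determined by the signs of $p_I-1,\dots,p_I-t$, so the class is $(d,t)$-delineable.

The variables $\xi_{ia}=\one[I=i]\,(\one[a\in A]-\frac12)$ are centered and uncorrelated, with variance $1/(4d)$. Also $\profit_p-U/2=U\sum_i\xi_{i,p_i}$. By the central limit theorem, $\sqrt N\max_p(\hD-D)\profit_p$ converges in distribution to
\[
\frac{U}{2\sqrt d}\sum_{i=1}^d\max_{a\in[t]}Z_{ia}=U\sqrt{\frac{d\ln t}{2}}\cdot\frac1d\sum_{i=1}^d\frac{\max_aZ_{ia}}{\sqrt{2\ln t}},
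\]
where the $Z_{ia}$ are independent standard normals. Each term of the last average tends to $1$ in $L_1$ as $t\to\infty$. So for $t\ge t_0(\gamma,\delta)$ and every $d$, the average exceeds $1-\gamma$ with probability greater than $\delta$. The theorem follows.
\end{proof}

\section{Proofs from Section~\ref{sec:blocks}}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
An AMA has weights $w_j>0$ and boosts $\lambda(Q)\ge0$. It selects the first allocation $Q^*$ that maximizes $\sum_jw_jv_j(q_j)+\lambda(Q)-c(Q)$. Let $W_j(Q)$ be this objective without buyer $j$'s term. She pays $(\max_QW_j(Q)-W_j(Q^*))/w_j$.

Fix $v_{-j}$. For each bundle $q$, let $Q^q$ be the first maximizer of $W_j$ among allocations with $q_j=q$. Give $q$ the price $(\max_QW_j(Q)-W_j(Q^q))/w_j$, and rank the bundles in the order of the allocations $Q^q$. These prices are nonnegative with minimum zero. If $q$ is buyer $j$'s choice from this menu, then $Q^*=Q^q$. So the AMA is a menu mechanism, and it is non-bossy because $q$ determines $Q^*$.

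Under sequential pricing, a buyer's menu consists of the bundles of remaining items, with the empty bundle free. She affects later buyers only through the bundle she takes. In a virtual value auction, a buyer wins above a threshold, and the ranking settles what happens at the threshold. If she loses, the winner does not depend on her bid.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
This is the envelope formula~\cite{Myerson} along a ray. Let $\pi$ be the prices on buyer $\ell$'s menu at $v_{-\ell}$. The function $u(s)=\max_q(sv_\ell(q)-\pi(q))$ is convex, $u(0)=0$, and $a^s_\ell(v)\ge0$ is a subgradient of $u$ at $s$. Hence $a_\ell^s(v)$ is nondecreasing in $s$, and $u(1)=\int_0^1a^s_\ell(v)\,ds$. Her payment is $a^1_\ell(v)-u(1)$. Now sum over $\ell$ and subtract the cost.
\end{proof}

The next two proofs use a standard consequence of truthfulness and non-bossiness.

\begin{lemma}\label{lem:lowering}
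Let $M\in\cN$. If $v'_j\le v_j$ on every bundle, with equality on $q_j(v)$, then $Q(v'_j,v_{-j})=Q(v)$.
\end{lemma}

\begin{proof}
The menu is unchanged. The utility of $q_j(v)$ is unchanged and no other utility increases. So the set of maximizers can only shrink, and it still contains $q_j(v)$. Buyer $j$ therefore receives the same bundle, and non-bossiness gives the same allocation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sensitive}]
By Lemma~\ref{lem:envelope}, $0\le F_s\le F_1\le H$. This also holds at profiles obtained from those in $\cX$ by lowering values. Say that an allocation \emph{uses} the block $j$ if $q_j\ne\emptyset$ in setting (a), and that it uses the block $(j,i)$ if $i\in q_j$ in setting (b). Every allocation uses at most $m$ blocks. For a block $\beta$, let $v^\beta$ be $v$ with that block set to zero. For $f$ in either class, take $b_\beta(v_{-\beta})=f(v^\beta)\in[0,H]$.

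By Lemma~\ref{lem:lowering}, zeroing an unused block leaves the allocation unchanged. It also leaves each buyer's value for her bundle unchanged. So $\cF_{\rm cost}$ is $m$-sensitive. Since zeroing commutes with scaling, we also obtain
\begin{equation}\label{eq:unused}
a^s_\ell(v^\beta)=a^s_\ell(v)\quad\text{whenever }Q(sv_\ell,v_{-\ell})\text{ does not use }\beta.
\end{equation}

The blocks used by $Q(v)$ contribute at most $mH$ to $\sum_\beta|F_s(v)-F_s(v^\beta)|$. Let $\beta$ be any other block. By~\eqref{eq:unused} with $s=1$, we have $a^1_\ell(v^\beta)=a^1_\ell(v)$ for every $\ell$. Thus $a^s_\ell(v)$ and $a^s_\ell(v^\beta)$ both lie in $[0,a^1_\ell(v)]$, and~\eqref{eq:unused} gives
\[
|a^s_\ell(v)-a^s_\ell(v^\beta)|\le a^1_\ell(v)\,\one\big[Q(sv_\ell,v_{-\ell})\text{ uses }\beta\big].
\]
Summing over these $\beta$ and over $\ell$ gives at most $m\sum_\ell a^1_\ell(v)\le mH$.
\end{proof}

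\begin{proof}[Proof of Lemma~\ref{lem:buyers}]
\emph{Groups of buyers.} We use a set system of the kind familiar from group testing~\cite{KS}. Let $r=\lceil48m\ln(2n)\rceil$, and take $r$ independent uniformly random colorings of $[n]$ with $8m$ colors. Two given buyers share a color $r/(8m)$ times in expectation. By the Chernoff bound, they do so at least $r/(4m)$ times with probability at most $e^{-r/(24m)}\le(2n)^{-2}$. Fix colorings for which this happens to no pair, and call their $L=8mr$ color classes \emph{groups}, counted with multiplicity. Each buyer lies in exactly $r$ groups, and any two buyers share fewer than $r/(4m)$ groups.

\emph{Majority vote.} Fix $M$ and $s$. For $T\subseteq[n]$, let $Q_T(v)$ be the allocation when the buyers in $T$ scale their bids by $s$. At most $m$ buyers receive a nonempty bundle in $Q_{\{\ell\}}(v)$. So more than $3r/4$ of the groups that contain $\ell$ contain none of these buyers, other than possibly $\ell$ herself. Let $T$ be such a group. Starting from $(sv_\ell,v_{-\ell})$, scale the bids of the other members of $T$ one at a time. Each of them holds the empty bundle, so by Lemma~\ref{lem:lowering} the allocation never changes. Thus $Q_T(v)=Q_{\{\ell\}}(v)$. It follows that $Q_{\{\ell\}}(v)$ is the majority value of $Q_T(v)$ over the groups $T\ni\ell$.

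Consequently, $v$ and the $L$ allocations $Q_T(v)$ determine $F_s(v)$, by a rule that does not depend on $M$ or $s$. For $s=1$ they all equal $Q(v)$, so they determine $c(Q(v))$.

\emph{Parameters.} Fix $j$ and $v_{-j}$, and number the allocations $1,\dots,(n+1)^m$. In the run that defines $Q_T$, buyer $j$ faces a menu that does not depend on $v_j$. To each pair $(M,s)$ we attach three numbers for every group $T$ and bundle $q$:
\begin{itemize}
\item the price $\pi_{T,q}$ of $q$ on that menu, divided by $s$ if $j\in T$;
\item the rank $z_{T,q}$ of $q$ on that menu;
\item the number $y_{T,q}$ of the allocation that results when she takes $q$, which is well defined by non-bossiness.
\end{itemize}
If no $v_j\in\cX_j$ leads her to take $q$, set all three to zero. Her choice in run $T$ is then the highest ranked maximizer of $v_j(q)-\pi_{T,q}$ among the bundles with $y_{T,q}\ne0$.

For a given $v_j$, consider the following affine functions of the parameters:
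\[
v_j(q)-\pi_{T,q}-v_j(q')+\pi_{T,q'},\qquad z_{T,q}-z_{T,q'},\qquad y_{T,q}-a,
\]
over all $T,q,q'$ and $a\in[(n+1)^m]$. Their signs determine every $Q_T(v)$. Hence the parameters determine the section, and its value at $v_j$ is constant on each face. There are $d=3L2^m$ parameters and $t\le L\big(2\cdot4^m+2^m(n+1)^m\big)$ affine functions. Since $L\le Cm^2\ln(2n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:items}]
Fix every item value except $x=v_{ji}$. We first show that buyer $j$'s choice from any menu has a single breakpoint in $x$, a form of an observation of Cai and Daskalakis~\cite{CD}. For each bundle, $v_j(q)=\max\{\alpha_q,\beta_q+x\}$ for constants $\alpha_q\in\R$ and $\beta_q\in\R\cup\{-\infty\}$. Given prices $\pi$, let $\alpha=\max_q(\alpha_q-\pi(q))$, $\beta=\max_q(\beta_q-\pi(q))$ and $\tau=\alpha-\beta$, with no breakpoint if $\tau=\infty$. For $x<\tau$ the best bundles are those attaining $\alpha$, and for $x>\tau$ they are those attaining $\beta$. So on each of the sets $\{x<\tau\}$, $\{\tau\}$ and $\{x>\tau\}$, her choice is constant and her value for it is affine in $x$. By non-bossiness, the whole allocation is constant there. Scaling her own bid by $s$ is equivalent to dividing the prices by $s$.

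It follows that each $a^s_\ell$, as well as $c(Q(v))$, is piecewise affine in $x$ with at most one breakpoint. Moreover, $Q(v)$ takes at most three values as $x$ varies, so at most $3m$ buyers ever receive an item in it. For all other buyers, $a^s_\ell\le a^1_\ell=0$. Hence $F_s$ has at most $3m$ breakpoints.

Describe such a function by $3m$ increasing breakpoints, together with a slope and an intercept on each of the $6m+1$ pieces (the open intervals and the breakpoints themselves). This uses $15m+2$ parameters. For fixed $x$, comparing $x$ with the $3m$ breakpoints identifies its piece, and the value at $x$ is then linear in the parameters.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Both parts of Theorem~\ref{thm:minimax} come from one construction. Let $r\ge1$ and $2\le K\le2g$, and let each block take values in $([r]\times[K])\cup\{\bot\}$. For $\tau\in[K]^{g\times r}$, say that block $j$ \emph{matches} $\tau$ if $v_j=(i,\tau_{ji})$ for some $i$. Let $f_\tau(v)$ be $1$ if some block matches $\tau$, and $0$ otherwise.

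\begin{lemma}\label{lem:fano}
For $\epsilon\le1/100$, every $\epsilon$-estimator for $\{f_\tau\}$ needs $N\ge c_0\,gr\ln K/\epsilon^2$.
\end{lemma}

\begin{proof}
Put $\gamma=100\epsilon$ and $w=1/(4gr)$. For $\sigma\in[K]^{g\times r}$, let $D^\sigma$ be the product distribution under which block $j$ equals $(i,a)$ with probability $w(1+\gamma\one[a=\sigma_{ji}])$. The remaining mass, $1-(K+\gamma)/(4g)>0$, goes to $\bot$. Any two of these distributions have Kullback--Leibler divergence at most $grw\gamma\ln(1+\gamma)\le\gamma^2/4$.

With $x_j=|\{i:\tau_{ji}=\sigma_{ji}\}|$, we have
\[
D^\sigma f_\tau=1-\prod_{j=1}^g\big(1-w(r+\gamma x_j)\big).
\]
For $x\in[0,r]^g$ each factor is at least $1-1/(2g)$, so each partial derivative in $x_j$ is at least $w\gamma/2$. If $\sigma$ and $\sigma'$ differ in at least $gr/4$ positions, then
\[
D^\sigma f_\sigma-D^{\sigma'}f_\sigma\ge\frac{w\gamma}{2}\cdot\frac{gr}{4}=\frac{\gamma}{32}>2\epsilon.
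\]
The Gilbert--Varshamov bound gives $J\ge\max\{2,K^{c_0gr}\}$ arrays that are pairwise this far apart. An $\epsilon$-estimator identifies the true one among them with probability at least $2/3$. Fano's inequality then gives $N\gamma^2/4\ge\frac23\ln J-\ln2$, and Pinsker's inequality for two of the arrays gives $N\gamma^2/4\ge2/9$. Together these imply $N\gamma^2\ge c_0\ln J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Let $b_j$ indicate that some block other than $j$ matches. Then $f_\tau\ne b_j$ only if $j$ is the unique matching block, so the class is $1$-sensitive. A section in block $j$ is either the constant $1$, which we encode by $p=0$, or the indicator that block $j$ matches. We encode the latter in two ways. In both, the sign of $p_1$ determines the value at $\bot$.

First take $r=d$ and $K=2g$, and let $p=(\tau_{j1},\dots,\tau_{jd})$. The signs of $p_i$ and $p_i-a$ determine the value at $(i,a)$, so the class is blockwise $(d,2)$-delineable. Lemma~\ref{lem:fano} gives $N\ge c_0gd\ln(2g)/\epsilon^2$.

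Second take $r=d\lfloor\log_2t\rfloor$ and $K=2$, and let each coordinate of $p\in[t]^d$ store $\lfloor\log_2t\rfloor$ of the labels $\tau_{ji}$. Comparing the relevant coordinate with $1,\dots,t$ determines the value at $(i,a)$. Lemma~\ref{lem:fano} gives $N\ge c_0gd\ln t/\epsilon^2$. The larger of the two bounds proves (a).

(b) There are $B\ge c_02^m/\sqrt m$ bundles of size $\lfloor m/2\rfloor+1$, and $B\ge3$. Take $g=n$, $K=2$ and $r=\lfloor B/2\rfloor$, and assign distinct such bundles $q^{i,a}$ to the pairs $(i,a)$. A buyer of type $(i,a)$ has value $1$ for supersets of $q^{i,a}$ and $0$ otherwise. Type $\bot$ is the zero valuation. Any two of these bundles intersect, so $H=1$.

Given $\tau$, define a $\lambda$-auction as follows. The empty allocation has boost $2$. For each $j$ and $i$, the allocation that gives $q^{i,\tau_{ji}}$ to buyer $j$ and nothing to the others has boost $1+\epsilon$. All other boosts are zero. If no buyer matches, nothing is sold and the profit is zero. Otherwise one matching buyer wins and pays at least $2-(1+\epsilon)$, and the profit is at most the welfare, which is $1$. So profit is always within $\epsilon$ of $f_\tau$. An $\epsilon$-estimator for the $\lambda$-auctions is therefore a $2\epsilon$-estimator for $\{f_\tau\}$, and Lemma~\ref{lem:fano} applies.
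\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
As in the lower bound of~\cite{BSV16,BSV}, we use the boosts to memorize the sample. Each buyer is independently \emph{active} with probability $m/n$. An active buyer has value $1/m$ for every nonempty bundle, and an inactive buyer has value zero. Let $A_i$ be the set of active buyers in sample $i$. A binomial variable with integer mean has that mean as its median, so $|A_i|\ge m$ with probability at least $1/2$. In that case let $B_i$ be the first $m$ members of $A_i$, and let $Q^{B_i}$ give them one item each, in order.

Consider the $\lambda$-auction with boost $2$ on the empty allocation, boost $1+1/(2m)$ on each $Q^{B_i}$, and boost zero elsewhere. When the active set is $A$, the objective of $Q^{B_i}$ is $2+1/(2m)$ if $B_i\subseteq A$, and at most $2-1/(2m)$ otherwise. If $A$ contains no $B_i$, the profit is zero. If it contains exactly one, each of the $m$ winners pays $1/(2m)$ and the profit is $1/2$. In all cases the profit lies in $[0,1]$.

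A fixed set of $m$ buyers is active with probability $(m/n)^m$. So the expected profit on a fresh profile is at most $N(m/n)^m\le1/20$. By the same union bound, $A_i$ contains some $B_{i'}$ with $i'\ne i$ with probability at most $1/20$. Hence sample $i$ yields profit $1/2$ with probability at least $9/20$. The expected gap is at least $9/40-1/20>1/6$.
\end{proof}

\end{document}
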